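# The price of unit-sum weights for kernel quadrature in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadrature field improves on Monte Carlo by moving $M$ posterior samples and solving for signed weights that sum to one. We determine the best improvement that any such construction can achieve in high dimension. We take the squared-exponential kernel at the median-heuristic scale, any reference on $\mathbb R^d$ with a dimension-free Poincaré inequality, and a budget $d^p\ll M\ll d^{p+1}$. The smallest squared worst-case error is then asymptotic to $\Pr(N>p)^2/M$, where $N$ is a Poisson variable whose mean is set by the bandwidth. The gain over Monte Carlo is thus an explicit constant, the same for every such reference. The obstruction is the unit sum: without it, the minimal squared error has order $d^{-(p+1)}$, which is smaller by a factor of up to nearly $d$. We also find the exact gain of reweighting alone, show that no other radial kernel admits an unbounded gain, and exhibit a smooth bounded integrand on which every asymptotically optimal quadrature is inconsistent.

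## 1 Introduction

When an integrand is expensive, the cost of a posterior expectation is the number $M$ of points at which it is evaluated. Kernel quadrature chooses these points and their weights to minimize the worst-case error over the unit ball of a reproducing kernel Hilbert space. The quadrature field of Siahkoohi (2026) amortizes this choice. A network displaces $M$ samples, a linear solve gives signed weights summing to one, and a final comparison ensures that the result is no worse than Monte Carlo.

That guarantee does not say how much can be gained. The reported margins reach orders of magnitude in low dimension and are shallower on two learned references in dimensions 32 and 100. The paper remarks that displacement stops helping in high ambient dimension. It is not clear whether the limit lies in the network, the kernel, or the class of quadratures. The unit sum, which is there to integrate constants and to make equal weights feasible, looks harmless.

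We ask what the best unit-sum quadrature achieves in high dimension, and what the constraint costs. Let $\gamma$ be the total variance of the reference in units of the squared bandwidth, and let $N_t$ be Poisson with mean $t$. For $d^p\ll M\ll d^{p+1}$, the squared error multiplied by $M$ has the following limits.

| Quadrature | Limit of $M\cdot\mathrm{MMD}^2$ |
|---|---|
| samples, equal weights (in mean) | $\Pr(N_\gamma>0)$ |
| samples, solved unit-sum weights | $\Pr(N_\gamma>p)$ |
| best nodes, unit-sum weights | $\Pr(N_{\gamma/2}>p)^2$ |
| best nodes, unconstrained weights | $0$, with $\mathrm{MMD}^2\asymp d^{-(p+1)}$ |

These limits require no symmetry or product structure of the reference. The lower bounds in the last two rows allow arbitrary nodes and arbitrarily large signed weights.

The proof explains the gap between those two rows. A *core* of $O(d^p)$ nodes near the posterior mean reproduces the kernel mean far more accurately than Monte Carlo. However, the weights of any quadrature this accurate must sum to $\Pr(N_{\gamma/2}\le p)+o(1)$. An optimal way to restore the missing weight is to spread it over all the remaining nodes, placed far from the reference as *ballast*. Asymptotically, the ballast accounts for the whole error.

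## 2 Related work

Huszár and Duvenaud (2012) observed that unconstrained Bayesian-quadrature weights can sum to less than one. The unit sum is the simplest case of Bayes–Sard cubature (Karvonen et al., 2018), and its cost at fixed nodes has a closed form (see Mehraban and Pichler, 2025). We determine its cost when the nodes are optimized too.

Minimal errors for the Gaussian kernel and a Gaussian reference are bounded by Kuo et al. (2017) and Karvonen et al. (2021). Their upper bounds use tensor-product rules, whose size is exponential in $d$ in the isotropic case. General constructions bound the squared error by an eigenvalue tail divided by $M$ (e.g., Hayakawa et al., 2022), which is of Monte Carlo order in our regime. The coreset lower bounds of Phillips and Tai (2020) concern worst-case targets. We know of no earlier determination of the minimal error at polynomial budgets, even for a Gaussian reference.

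Our main lower bound adapts the Schur technique of Vybíral (2020), Hinrichs et al. (2021) and Krieg and Vybíral (2023), which bounds the trace of a low-rank matrix by its Frobenius norm. We apply it after removing the low polynomial degrees, and show that it then gives the exact constant. The discrepancy of a squared kernel is read as a Hilbert–Schmidt distance, as in Gauthier and Suykens (2018). For nonnegative weights we use a polynomial minorant, as in the energy bounds of Cohn and Kumar (2007).

Signed cubatures of degree $2p$ with $O(d^p)$ nodes are known for symmetric product measures and for the sphere (Hinrichs and Novak, 2007; Dillon, 2025). Our core is an approximate counterpart that needs only a Poincaré inequality. It uses Appell polynomials (Anshelevich, 2004), whose relation to cumulants and to the Poincaré constant is central to recent work on log-concave measures (Balasubramanian and Kasiviswanathan, 2026). Our equal-weight construction uses binary codes, as Kuperberg (2006) does.

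Finally, kernel regression on independent samples learns one polynomial degree for each power of $d$ in the sample size (Ghorbani et al., 2021). Proposition 1 is the quadrature analogue, proved with a growing number of control variates (compare Portier and Segers, 2019).

## 3 Kernel quadrature in high dimension

### 3.1 Minimal errors

We measure length in bandwidths, so that $k(x,y)=e^{-|x-y|^2/2}$. A quadrature is a signed measure $Q=\sum_j w_j\delta_{z_j}$, with repeated nodes allowed. We write $Q(f)=\sum_jw_jf(z_j)$ and call $\sum_j w_j$ its *total weight*. Its squared worst-case error against a reference $\rho$ is

$$\mathrm{MMD}^2(Q,\rho)=\iint k\,\mathrm d(Q-\rho)\,\mathrm d(Q-\rho).$$

We consider three infima of this quantity over quadratures with at most $M$ nodes:

- $e_M^2(s)$, over real weights of total weight $s$;
- $e_M^2$, over all real weights;
- $e_{M,+}^2$, over nonnegative weights of total weight one.

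No quadrature field can do better than $e_M^2(1)$. Conversely, if $\rho$ has a density, assigning prescribed nodes to the samples in lexicographic order is a measurable equivariant map. So $e^2_M(1)$ is the exact limit of the construction when the network is unrestricted.

### 3.2 References and budgets

We consider references $\rho=\rho_d$ on $\mathbb R^d$ with mean zero and covariance $\Sigma$, and let $d\to\infty$. Throughout, we assume that for constants $\gamma,K\in(0,\infty)$,

$$\gamma_d:=\operatorname{tr}\Sigma\to\gamma,\qquad \operatorname{Var}_\rho f\le \frac Kd\,\mathbb E_\rho|\nabla f|^2\quad\text{for all locally Lipschitz } f. \tag{1}$$

Before rescaling, this describes a reference with a bounded Poincaré constant and total variance of order $d$, and a bandwidth of order $\sqrt d$. A bandwidth equal to the median distance between samples gives $\gamma=1/2$.

By the Brascamp–Lieb inequality, (1) covers posteriors with a standard Gaussian prior and a log-concave likelihood that retain a fixed fraction of the total prior variance. It also covers every whitened log-concave posterior, since isotropic log-concave measures have Poincaré constant at most 25 (Balasubramanian and Kasiviswanathan, 2026, Theorem 1.1). Our proofs use only (1).

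For a fixed integer $p\ge0$, we say that a budget $M=M_d$ is at *level $p$* if

$$M/d^p\to\infty\qquad\text{and}\qquad M/d^{p+1}\to0 .$$

Every budget $\lfloor d^a\rfloor$ with noninteger $a>0$ is at level $\lfloor a\rfloor$. We write

$$\pi_n(t)=e^{-t}\frac{t^n}{n!},\qquad F_p(t)=\sum_{n\le p}\pi_n(t),\qquad G_p(t)=1-F_p(t).$$

The Monte Carlo quadrature $Q_0$ has mean squared discrepancy $(1-c_\rho)/M$, where $c_\rho=\iint k\,\mathrm d\rho\,\mathrm d\rho$. Following Siahkoohi (2026), we call this the *floor*. Under (1), $c_\rho\to e^{-\gamma}$, so the floor is asymptotic to $G_0(\gamma)/M$.

## 4 The core and the ballast

This section outlines the construction. Appendices A.2 and A.3 give it in full.

The kernel mean is encoded by the tensors $\mathbb E[e^{-|X|^2/2}X^{\otimes n}]$. Beating the floor at level $p$ requires approximating them through order $2p$. A generic symmetric tensor of that order needs about $d^{2p-1}$ rank-one terms, which exceeds the budget when $p\ge2$.

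The Poincaré inequality makes these tensors compressible. The cumulant of order $j$ has squared norm $O(d^{-(j-1)})$, and, like any tensor of order $j$, it is a sum of $d^{j-1}$ products of vectors. The two exponents agree, and both add under tensor products. Each term of the moment–cumulant expansion therefore has an *excess* $e$ such that keeping it costs $O(d^e)$ nodes and dropping it costs $O(d^{-e})$ in squared error. The core keeps the terms with $e\le p$ and realizes them by finite differences near the mean.

The core uses $o(M)$ nodes, and its total weight tends to $F_p(\gamma/2)$. To reach total weight $s$, we divide the difference equally among the remaining nodes, placed far from the reference and from each other. This adds about $(s-F_p(\gamma/2))^2/M$ to the squared error.

## 5 Exact limits

Unless stated otherwise, (1) holds and $M$ is at level $p$. All proofs are in Appendix A.

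### 5.1 Reweighted samples

At given nodes, the *ridged weights* minimize $\mathrm{MMD}^2+\varepsilon|w|^2$ subject to $\sum_jw_j=1$. Let $Q_{\rm rw}$ carry these weights at $M$ independent samples of $\rho$.

**Proposition 1 (Reweighting).** *For any bounded sequence of ridges $\varepsilon\ge0$,*

$$M\,\mathrm{MMD}^2(Q_{\rm rw},\rho)\to G_p(\gamma)$$

*in probability and in mean.*

Proposition 1 of Siahkoohi (2026) guarantees that reweighting removes a certain fraction of the floor, and under (1) that fraction is $O(1/d)$. The true fraction tends to $1-G_p(\gamma)/G_0(\gamma)$, which is positive at every level $p\ge1$.

### 5.2 Moved nodes

**Theorem 1 (The price of a prescribed total weight).** *For every $s\in\mathbb R$,*

$$M\,e_M^2(s)\to\big(s-F_p(\gamma/2)\big)^2 .$$

*In particular, $M\,e_M^2(1)\to G_p(\gamma/2)^2$. If also $M/(d^p\log d)\to\infty$ and $\varepsilon(\log d)^{8p}\to0$, there are nodes at which the ridged weights attain this limit.*

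Displacement therefore helps at every level, including $M\ll d$, where reweighting asymptotically gains nothing. Beyond that first level, the full gain requires negative weights.

**Proposition 2 (Nonnegative weights).** *At level $0$, $M e_{M,+}^2\to G_0(\gamma/2)^2$. At level $p\ge1$,*

$$\liminf M\,e_{M,+}^2\ \ge\ G_{2p+1}(\gamma)\ >\ G_p(\gamma/2)^2 .$$

*At level $1$ the limit exists, equals $G_3(\gamma)$, and is attained with equal weights.*

This bound applies to thinning, herding and recombination, however large a pool they select from. Table 1 evaluates the limits at the median bandwidth. For $d\ll M\ll d^2$, the best displacement improves on reweighting by a factor of about 128 in squared error.

**Table 1.** Limiting squared discrepancy divided by the floor, for $\gamma=1/2$.

| | $1\ll M\ll d$ | $d\ll M\ll d^2$ | $d^2\ll M\ll d^3$ |
|---|---|---|---|
| reweighted samples | $1$ | $0.229$ | $0.0366$ |
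| best nonnegative, unit sum | $0.124$ | $4.45\cdot10^{-3}$ | $\ge3.5\cdot10^{-5}$ |
| best signed, unit sum | $0.124$ | $1.78\cdot10^{-3}$ | $1.19\cdot10^{-5}$ |

### 5.3 Without the unit sum

**Theorem 2 (Unconstrained weights).** *There is a constant $C=C(K,p)$ such that, for large $d$,*

$$(1-o(1))\,\frac{e^{-\gamma}}{(p+1)!}\Big(\frac{\operatorname{tr}\Sigma^2}{2}\Big)^{p+1}\ \le\ e_M^2\ \le\ \frac{C}{d^{\,p+1}} .$$

*The upper bound is attained with at most $Cd^p$ nodes. For Gaussian references, the lower bound is an asymptotic equality.*

Since $\operatorname{tr}\Sigma^2\ge\gamma_d^2/d$, the two bounds have the same order. With Theorem 1, the unit sum costs the factor

$$e_M^2(1)\,/\,e_M^2\ \asymp\ d^{\,p+1}/M .$$

### 5.4 What an optimal quadrature gets wrong

Let $f_q(x)=\pi_q(|x|^2/2)$. This integrand is smooth, takes values in $[0,1]$, and has a Lipschitz constant independent of $d$. Its integral tends to $\pi_q(\gamma/2)>0$. By (1), a single sample estimates that integral with mean squared error $O(1/d)$.

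**Theorem 3 (Inconsistency of optimal quadratures).** *Let $Q=Q_d$ have at most $M$ nodes and total weight $s_d$, and suppose that $M\,\mathrm{MMD}^2(Q,\rho)$ is bounded. For each fixed $q>p$,*

$$M\,\mathrm{MMD}^2(Q,\rho)\ \ge\ \big(s_d-F_p(\gamma/2)\big)^2+2\binom{2q}{q}^{-1}Q(f_q)^2-o(1).$$

*Consequently, $Q(f_q)\to0$ if $Q$ has unit sum and attains the limit of Theorem 1. The same holds if $\mathrm{MMD}^2(Q,\rho)=o(1/M)$, and then also $s_d\to F_p(\gamma/2)$.*

So every asymptotically optimal quadrature, however it is constructed, has relative error tending to one on $f_q$. This is compatible with a small discrepancy because the kernel norm of $f_q$ grows with $d$.

### 5.5 Other radial kernels

For a probability measure $\nu$ on $(0,\infty)$, let $k_\nu(x,y)=\int e^{-t|x-y|^2/2}\,\mathrm d\nu(t)$. These are exactly the continuous radial kernels with unit diagonal that vanish at infinity and are positive definite in every dimension (Schoenberg, 1938). They include the Matérn and inverse multiquadric kernels. Let $e_{M,\nu}^2$ be the minimal squared error for $k_\nu$ with unconstrained weights.

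**Corollary 4 (Only the squared-exponential kernel admits an unbounded gain).** *At level $p$,*

$$\liminf M\,e^2_{M,\nu}\ \ge\ \operatorname{Var}_{t\sim\nu}F_p(t\gamma/2).$$

*Moreover, along any budget bounded by a polynomial in $d$, we have $\liminf Me_M^2(1)>0$, and $\liminf Me^2_{M,\nu}>0$ unless $\nu$ is a point mass.*

The reason is that each bandwidth in the mixture requires a different total weight.

## 6 Discussion

At polynomial budgets, no architecture or amount of training can take a unit-sum quadrature more than a constant factor below the floor. The constant can be large, but Theorem 3 gives a reason not to pursue all of it. At level $p$, the optimum discards the radial integrands $f_q$ with $q>p$, and a comparison based on the discrepancy alone will prefer it to the samples. Evaluating $Q(f_{p+1})$ detects this failure without calling the expensive integrand.

The results are asymptotic and concern what quadratures can achieve. We do not claim that training finds the core, and we report no experiments. Assumption (1) excludes well-separated mixtures and references whose variance lies in a few directions. We have not determined the constants at the transitions $M\asymp d^p$, or whether Proposition 2 is sharp for $p\ge2$.

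## 7 Conclusion

Under a Poincaré inequality, the best unit-sum quadrature for the squared-exponential kernel has squared error $(G_p(\gamma/2)^2+o(1))/M$ when $d^p\ll M\ll d^{p+1}$. To leading order, all of this error is due to the unit sum. Removing the constraint lowers the error to order $d^{-(p+1)}$. In either case, optimality forces inconsistency on an integrand that one sample integrates accurately.

## Appendix A. Proofs

### A.1 The setting

Let $X,X'$ be independent with law $\rho$, and put $\theta=K/d$ and $g(x)=e^{-|x|^2/2}$. Tensors and operators carry the Hilbert–Schmidt norm. Symmetrization, written $\operatorname{Sym}$, does not increase it. Constants $C$ depend only on $K$ and on fixed tensor orders.

Assumption (1) gives

$$\Sigma\preceq\theta I,\qquad \gamma_d\le K,\qquad \operatorname{Var}|X|^2\le4\theta\gamma_d,\qquad \operatorname{Var}g(X)\le\theta .$$

In particular, $|X|^2\to\gamma$ in probability. By Gromov and Milman (1983), it also gives $\Pr(|f(X)-\mathbb Ef(X)|>t)\le Ce^{-ct/\sqrt\theta}$ for 1-Lipschitz $f$, with absolute constants. Hence all moments are finite.

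On $\mathcal F=\bigoplus_{n\ge0}(\mathbb R^d)^{\otimes n}$ define

$$\Phi(x)=\bigoplus_n\Phi_n(x),\qquad \Phi_n(x)=g(x)\,\frac{x^{\otimes n}}{\sqrt{n!}} .$$

Then $\langle\Phi(x),\Phi(y)\rangle=k(x,y)$ and $\|\Phi_n(x)\|^2=\pi_n(|x|^2)$. With $m=\mathbb E\Phi(X)$ and $\Phi_Q=\sum_jw_j\Phi(z_j)$, we have $\mathrm{MMD}(Q,\rho)=\|\Phi_Q-m\|$. A subscript such as $\ge J$ restricts a vector to those degrees.

Taylor's formula for the exponential gives $\langle\Phi_{\ge J}(x),\Phi_{\ge J}(y)\rangle=g(x)g(y)e^{\xi}\langle x,y\rangle^J/J!$ for some $\xi$ with $|\xi|\le|x||y|$. Hence

$$|\langle\Phi_{\ge J}(x),\Phi_{\ge J}(y)\rangle|\le|\langle x,y\rangle|^J,\qquad \langle\Phi_{\ge J}(x),\Phi_{\ge J}(y)\rangle\ge0\ \text{ for even }J. \tag{2}$$

### A.2 The moment expansion

Let $\kappa_j$ be the cumulant tensors of $\rho$, so that $\kappa_1=0$ and $\kappa_2=\Sigma$. For $f\in L^2(\rho)$, define symmetric tensors $c_n(f)$ by the formal series

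$$\frac{\mathbb E[f(X)e^{\langle t,X\rangle}]}{\mathbb E e^{\langle t,X\rangle}}=\sum_{n\ge0}\frac{\langle c_n(f),t^{\otimes n}\rangle}{n!}. \tag{3}$$

**Lemma A.1 (Cumulants).** *We have $c_0(f)=\mathbb Ef(X)$ and, for $n\ge1$,*

$$\|c_n(f)\|^2\le n!^2\,\theta^n\operatorname{Var}_\rho f,\qquad \|\kappa_{n+1}\|^2\le n!^2\,\theta^n\gamma_d .$$

*Proof.* Define the symmetric Appell tensors $A_n(x)$ by

$$e^{\langle t,x\rangle}/\mathbb Ee^{\langle t,X\rangle}=\sum_n\langle A_n(x),t^{\otimes n}\rangle/n! .$$

Then $A_0=1$, $\mathbb EA_n(X)=0$ for $n\ge1$, and $c_n(f)=\mathbb E[f(X)A_n(X)]$. For symmetric $T$, differentiating the series in $x_i$ gives $\partial_i\langle A_n(x),T\rangle=n\langle A_{n-1}(x),T(e_i,\cdot)\rangle$. By (1) and induction,

$$\mathbb E\langle A_n(X),T\rangle^2\le\theta n^2\sum_i\mathbb E\langle A_{n-1}(X),T(e_i,\cdot)\rangle^2\le n!^2\theta^n\|T\|^2 .$$

Since $\langle c_n(f),T\rangle=\operatorname{Cov}(f,\langle A_n,T\rangle)$, Cauchy–Schwarz gives the first bound. Differentiating $\log\mathbb Ee^{\langle t,X\rangle}$ in $t_i$ shows that $\kappa_{n+1}(e_i,\cdot)=c_n(x_i)$. Summing over $i$ gives the second. ∎

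**Lemma A.2 (The excess).** *Let $|f|\le1$. The tensor $\mathbb E[f(X)X^{\otimes n}]$ is a linear combination, with coefficients independent of $d$, of the terms*

$$\operatorname{Sym}\big(c_a(f)\otimes\kappa_{j_1}\otimes\dots\otimes\kappa_{j_r}\big),\qquad a+\sum_ij_i=n,\quad j_i\ge2 .$$

*Call $e=a+\sum_i(j_i-1)$ the excess of such a term.*

1. *We have $e\ge n/2$, with equality only if $a=0$ and every $j_i=2$. For $n=2q$, that term has coefficient $(2q-1)!!$.*
2. *The term has squared norm at most $Cd^{-e}$. If $f=g$ and $a\ge1$, the bound improves to $Cd^{-e-1}$.*
3. *The term equals $\sum_\alpha b_\alpha u_\alpha^{\otimes n}$, with at most $Cd^e$ unit vectors $u_\alpha$ and $\sum_\alpha|b_\alpha|\le C$.*

*Proof.* Multiply (3) by $\exp\sum_{j\ge2}\langle\kappa_j,t^{\otimes j}\rangle/j!$ and compare coefficients. This gives the expansion and part 1. Part 2 follows from Lemma A.1.

For part 3, expand $c_a(f)$ in its $d^a$ coordinates. Their absolute values sum to at most $d^{a/2}\|c_a(f)\|\le C$. Likewise, write

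$$\kappa_j=\sum_{I\in[d]^{j-1}}e_{I_1}\otimes\dots\otimes e_{I_{j-1}}\otimes v_I,\qquad \sum_I|v_I|\le d^{(j-1)/2}\|\kappa_j\|\le C .$$

Before symmetrization, the term is therefore a combination of at most $d^e$ products of unit vectors, with absolute coefficients summing to at most $C$. Apply the polarization identity

$$\operatorname{Sym}(u_1\otimes\dots\otimes u_n)=\frac1{2^nn!}\sum_{\sigma\in\{\pm1\}^n}\sigma_1\cdots\sigma_n\Big(\sum_i\sigma_iu_i\Big)^{\otimes n}$$

and normalize the nonzero vectors, whose lengths are at most $n$. ∎

Taking $f=1$ and then using (2), we obtain for each fixed $q$

$$\mathbb E\langle X,X'\rangle^{2q}=\|\mathbb EX^{\otimes2q}\|^2\le Cd^{-q},\qquad \|m_{\ge2q}\|^2\le Cd^{-q}. \tag{4}$$

Also $\|m_{\ge1}\|^2\le\mathbb E|\langle X,X'\rangle|\to0$, so $c_\rho=\|m\|^2\to e^{-\gamma}$.

### A.3 The core and the ballast

Let $T_n$ be the part of the expansion of $\mathbb E[g(X)X^{\otimes n}]$ that has excess at most $p$. It vanishes for $n>2p$. Put $m^\star=\bigoplus_nT_n/\sqrt{n!}$. Lemma A.2 in degrees up to $2p+1$, and (4) in higher degrees, give

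$$\|m-m^\star\|^2\le Cd^{-(p+1)}. \tag{5}$$

**Lemma A.3 (The core).** *For every integer $L\ge2p+1$ and every $h\in(0,1]$, there is a quadrature $Q$ with at most $CLd^p$ nodes such that*

$$\|\Phi_Q-m^\star\|\le ChL^{4p}/\sqrt{L!},\qquad \sum_j|w_j|\le C(L^2/h)^{2p}.$$

*The constants do not depend on $L$ or $h$.*

*Proof.* Fix $n\le2p$. Markov's inequality states that $\|P'\|_\infty\le L^2\|P\|_\infty$ on $[-1,1]$ for polynomials of degree at most $L$. So the functional $P\mapsto P^{(n)}(0)/n!$ has norm at most $L^{2n}$ on this space. The dual unit ball is the convex hull of the signed point evaluations. By Carathéodory's theorem, there are $L+2$ points $t_l\in[-1,1]$ and coefficients $\beta_l$ with

$$\sum_l\beta_lt_l^i=\mathbf 1\{i=n\}\quad(0\le i\le L),\qquad\sum_l|\beta_l|\le L^{2n}.$$

For a unit vector $u$, consider

$$h^{-n}\sum_l\beta_l\,e^{h^2t_l^2/2}\,\Phi(ht_lu).$$

Its component of degree $i$ is $h^{i-n}\big(\sum_l\beta_lt_l^i\big)u^{\otimes i}/\sqrt{i!}$. It therefore differs from $u^{\otimes n}/\sqrt{n!}$ by a vector of norm at most

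$$hL^{2n}\Big(\sum_{i>L}1/i!\Big)^{1/2}\le hL^{2n}/\sqrt{L!}.$$

Make this replacement for every $u_\alpha^{\otimes n}$ in the decomposition of $m^\star$ given by part 3 of Lemma A.2. ∎

**Lemma A.4 (The ballast).** *Let $Q$ have $M_0<M$ nodes and total weight $s_0$. Then*

$$e_M^2(s)\le\mathrm{MMD}^2(Q,\rho)+\frac{(s-s_0)^2}{M-M_0}.$$

*Proof.* Add the nodes $jRe_1$ for $1\le j\le M-M_0$, each with weight $(s-s_0)/(M-M_0)$, and let $R\to\infty$ at fixed $d$. Their features have unit norm. Their inner products with each other and with $\Phi_Q$ tend to zero, and so do those with $m$, by dominated convergence. ∎

### A.4 The trace inequality

Put $\Psi(x)=\Phi(x/\sqrt2)$, so that $\langle\Psi(x),\Psi(y)\rangle^2=k(x,y)$. Define operators on $\mathcal F$ by

$$W_Q=\sum_jw_j\Psi(z_j)\otimes\Psi(z_j),\qquad W_\rho=\mathbb E\,\Psi(X)\otimes\Psi(X),\qquad H=W_Q-W_\rho .$$

Then $\|H\|=\mathrm{MMD}(Q,\rho)$, and $W_Q$ has rank at most $M$. Let $\Pi_n$ project onto degree $n$, and let $\Pi=\sum_{n>p}\Pi_n$. Since $\|\Pi_n\Psi(x)\|^2=f_n(x)$, we have $\operatorname{tr}(\Pi_nW_Q)=Q(f_n)$, and likewise for $\rho$.

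**Lemma A.5 (Traces).** *At level $p$ there is a sequence $\eta_d\to0$ such that every $Q$ with at most $M$ nodes and total weight $s$ satisfies*

$$|Q(f_n)-\pi_n(\gamma/2)|\le\eta_d\big(1+\sqrt M\|H\|\big)\qquad(n\le p), \tag{6}$$

$$|s-F_p(\gamma/2)|\le\sqrt M\,\|\Pi H\Pi\|+\eta_d\big(1+\sqrt M\|H\|\big), \tag{7}$$

$$|Q(f_q)|\le\sqrt M\,\|\Pi_qH\Pi_q\|+\eta_d\qquad(q>p). \tag{8}$$

*Proof.* A self-adjoint operator $B$ of rank $r$ satisfies $|\operatorname{tr}B|\le\sqrt r\,\|B\|$. For $n\le p$, this gives

$$|Q(f_n)-\mathbb Ef_n(X)|=|\operatorname{tr}\Pi_nH\Pi_n|\le (d^p/M)^{1/2}\sqrt M\|H\|.$$

Since $\mathbb Ef_n(X)\to\pi_n(\gamma/2)$, we obtain (6). Next, (2) and (4) give

$$\|\Pi W_\rho\Pi\|^2=\mathbb E\langle\Pi\Psi(X),\Pi\Psi(X')\rangle^2\le\mathbb E\langle X,X'\rangle^{2p+2}=o(1/M).$$

Because $\sum_nf_n=1$,

$$\Big|s-\sum_{n\le p}Q(f_n)\Big|=|\operatorname{tr}\Pi W_Q\Pi|\le\sqrt M\,\|\Pi W_Q\Pi\|\le\sqrt M\,\|\Pi H\Pi\|+o(1),$$

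where the $o(1)$ does not depend on $Q$. Together with (6), this proves (7) after enlarging $\eta_d$. The same argument with $\Pi_q$ in place of $\Pi$ proves (8). ∎

### A.5 Theorem 1: prescribed total weight

*Lower bound.* Since $\|\Pi H\Pi\|\le\|H\|$, inequality (7) gives, for every quadrature with at most $M$ nodes and total weight $s$,

$$|s-F_p(\gamma/2)|\le(1+\eta_d)\sqrt M\,\mathrm{MMD}(Q,\rho)+\eta_d . \tag{9}$$

*Upper bound.* Apply Lemma A.3 with $L=2p+1$ and $h=d^{-(p+1)}$. The resulting core has $M_0\le Cd^p=o(M)$ nodes. By (5), its squared discrepancy is at most $Cd^{-(p+1)}=o(1/M)$. Applying (9) to the core shows that its total weight tends to $F_p(\gamma/2)$. Lemma A.4 then gives the matching bound.

*The ridge.* Take instead $h=1$ and $L=\lceil\log d\rceil$. Since $L!$ grows faster than every power of $d$, this core also has squared discrepancy $o(1/M)$. It has $M_0=O(d^p\log d)=o(M)$ nodes, and $\Lambda:=\sum_j|w_j|\le C(\log d)^{4p}$. Thus $\varepsilon\Lambda^2\to0$.

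Let $M_1=\max(M_0,\lceil M\sqrt{\varepsilon\Lambda^2}\rceil)$, which is $o(M)$. Divide the weight of node $j$ equally among $\lceil M_1|w_j|/\Lambda\rceil$ copies of it. This uses at most $2M_1$ nodes, and the squared weights sum to at most $\Lambda^2/M_1$. The core's ridge penalty is therefore $o(1/M)$.

Add ballast to reach $M$ nodes and unit sum. The ballast's penalty is $O(\varepsilon/M)=o(1/M)$. We have produced feasible weights with ridged objective $(G_p(\gamma/2)^2+o(1))/M$. The squared discrepancy of the ridged minimizer at these nodes is no larger. ∎

### A.6 Theorem 2: unconstrained weights

The first core of Appendix A.5 gives the upper bound. For the lower bound, let $q=p+1$ and $S=\operatorname{Sym}(\Sigma^{\otimes q})$. By Lemma A.2,

$$\big\|\mathbb E[g(X)X^{\otimes2q}]-(2q-1)!!\,\mathbb Eg(X)\,S\big\|^2\le Cd^{-q-1}. \tag{10}$$

The squared norm $\|S\|^2=\langle S,\Sigma^{\otimes q}\rangle$ is an average over the $(2q-1)!!$ pairings of $2q$ indices. Each pairing contributes a product $\prod_{i\le r}\operatorname{tr}\Sigma^{2l_i}$ with $\sum_il_i=q$. Exactly one has $r=q$. Each of the others contributes at most $d^{q-1}\theta^{2q}$. Therefore

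$$\|S\|^2=(1+o(1))\frac{(\operatorname{tr}\Sigma^2)^q}{(2q-1)!!}\asymp d^{-q}.$$

For any $Q$ with at most $M$ nodes, let $T=\sum_jw_jg(z_j)z_j^{\otimes2q}$. As a matrix on $(\mathbb R^d)^{\otimes q}$ it has rank at most $M$, so its nuclear norm is at most $\sqrt M\|T\|$. The Kronecker power $\Sigma^{\otimes q}$ has operator norm at most $\theta^q$. Hence, uniformly in $Q$,

$$|\langle T,S\rangle|=|\operatorname{tr}(T\,\Sigma^{\otimes q})|\le\sqrt M\,\theta^q\|T\|=o(1)\,\|T\|\,\|S\| .$$

The distance from $S$ to the span of $T$ is thus $(1-o(1))\|S\|$. Keeping only degree $2q$ of the discrepancy and using (10),

$$\mathrm{MMD}^2(Q,\rho)\ge(1-o(1))\,\frac{e^{-\gamma}\big((2q-1)!!\big)^2\|S\|^2}{(2q)!}=(1-o(1))\,\frac{e^{-\gamma}(\operatorname{tr}\Sigma^2)^q}{2^qq!}.$$

Now let $\rho$ be Gaussian. Every term of the expansion has the form $\operatorname{Sym}(c_a(g)\otimes\Sigma^{\otimes r})$, and the terms omitted from $m^\star$ are those with $a+r\ge q$. By part 2 of Lemma A.2, all omitted terms of degree at most $2q+1$ have squared norm $O(d^{-q-1})$, except the one with $(a,r)=(0,q)$. By (4), the same bound holds for $m_{\ge2q+2}$. So $\|m-m^\star\|^2$ is asymptotic to the lower bound. Letting $h\to0$ in Lemma A.3 shows that $e_M^2\le\|m-m^\star\|^2$. ∎

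### A.7 Theorem 3 and Corollary 4

*Proof of Theorem 3.* Let $D_n=\int g(x)x^{\otimes n}\,\mathrm d(Q-\rho)$. The block $\Pi_aH\Pi_b$ is a reshaping of $D_{a+b}/\sqrt{2^{a+b}a!\,b!}$. Hence

$$\|\Pi_0H\Pi_{2q}\|^2=\|\Pi_{2q}H\Pi_0\|^2=\binom{2q}{q}^{-1}\|\Pi_qH\Pi_q\|^2 .$$

These two off-diagonal blocks are orthogonal to each other and to $\Pi H\Pi$. Therefore

$$\|H\|^2\ge\|\Pi H\Pi\|^2+2\binom{2q}{q}^{-1}\|\Pi_qH\Pi_q\|^2 .$$

Multiply by $M$ and apply (7) and (8), using that $\sqrt M\|H\|$ is bounded. ∎

*Proof of Corollary 4.* The squared discrepancy for $k_\nu$ is $\int\mathrm{MMD}_t^2\,\mathrm d\nu(t)$, where $\mathrm{MMD}_t$ uses the kernel $e^{-t|x-y|^2/2}$. Take any sequence of quadratures. Pass to a subsequence that realizes the lower limit and along which the total weights converge to some $s\in[-\infty,\infty]$.

For each $t$, the law of $\sqrt t\,X$ satisfies (1) with constants $t\gamma$ and $tK$. By (9) and Fatou's lemma,

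$$\liminf M\int\mathrm{MMD}_t^2\,\mathrm d\nu\ge\int\big(s-F_p(t\gamma/2)\big)^2\,\mathrm d\nu(t)\ge\operatorname{Var}_\nu F_p(t\gamma/2).$$

Since $F_p$ is strictly decreasing, this is positive unless $\nu$ is a point mass.

Now let $M$ be polynomially bounded, and let $a_M$ denote either minimal error in the second claim. Suppose that $Ma_M\to0$ along a subsequence. Along a further subsequence, there is a $p$ such that $M/d^p$ is bounded away from zero and $M/d^{p+1}\to0$. Choose integers $L\to\infty$ so slowly that $LMa_M\to0$ and $LM/d^{p+1}\to0$. Then $LM$ is at level $p$, and $LMa_{LM}\le LMa_M\to0$. This contradicts Theorem 1 or the bound just proved. ∎

### A.8 Proposition 1: reweighted samples

Let $X_1,\dots,X_M$ be the samples, and put $\tau=G_p(\gamma)$ and $\bar\Phi=\Phi-m$. For unit-sum $w$, the squared discrepancy is $\mathcal D(w):=\|\sum_jw_j\bar\Phi(X_j)\|^2$.

*Step 1: accurate weights are small.* Let $J=2p+2$, and consider the Gram matrix of the vectors $\bar\Phi_J(X_j)$. Centering a kernel in both arguments is an orthogonal projection in $L^2(\rho\otimes\rho)$. By (4), the expected sum of the squared off-diagonal entries is therefore at most

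$$M^2\,\mathbb E\langle X,X'\rangle^{2J}\le CM^2d^{-J}\to0 .$$

Exponential concentration and a union bound give $\max_j\big||X_j|^2-\gamma\big|\to0$ in probability. Since $\|m_J\|\to0$, the diagonal entries converge uniformly to $\pi_J(\gamma)$. With probability tending to one, it follows that

$$\mathcal D(w)\ge\tfrac12\pi_J(\gamma)\,|w|^2\qquad\text{for all }w. \tag{11}$$

*Step 2: the lower bound.* Let $\Gamma$ be the Gram matrix of the vectors $\bar\Phi_{>p}(X_j)$. Then $\Gamma_{11}\to\tau$ in $L^2$. By (2), (4) and the projection argument above, $\mathbb E\Gamma_{12}^2=o(1/M)$.

Put $r=\Gamma\mathbf 1-\tau\mathbf 1$. Given $X_i$, the entries $\Gamma_{ij}$ with $j\ne i$ are independent and centered. So $\mathbb Er_i^2\to0$, and $|r|^2=o_P(M)$.

By (11), every unit-sum $w$ with $\mathcal D(w)\le1/M$ has $|w|^2=O(1/M)$, and hence $w^\top r=o_P(1)$ uniformly. For these $w$, Cauchy–Schwarz gives

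$$\mathcal D(w)\ge w^\top\Gamma w\ge\frac{(w^\top\Gamma\mathbf 1)^2}{\mathbf 1^\top\Gamma\mathbf 1}=\frac{(\tau+w^\top r)^2}{M\tau+\mathbf 1^\top r}=\frac{\tau-o_P(1)}M .$$

Since $\tau<1$, the bound $M\mathcal D(w)\ge\tau-o_P(1)$ holds simultaneously for all unit-sum $w$.

*Step 3: the upper bound.* Let $\psi:\mathbb R^d\to\mathbb R^n$ list an $L^2(\rho)$-orthonormal basis of the span of the coordinates of $\bar\Phi_{\le p}$. These functions are centered, and $n=O(d^p)=o(M)$. Put

$$B=\mathbb E[\bar\Phi(X)\psi(X)^\top],\qquad R=\bar\Phi-B\psi .$$

Then $R$ is a centered least-squares residual, so $\mathbb E\|R(X)\|^2\le\mathbb E\|\bar\Phi_{>p}(X)\|^2\to\tau$. Write $\psi_j=\psi(X_j)$ and $Z_j=\bar\Phi(X_j)\psi_j^\top-B$, and define

$$\tilde w_j=\frac1M\Big(1-\frac1{M-1}\sum_{i\ne j}\psi_i^\top\psi_j\Big).$$

These weights satisfy

$$\sum_j\tilde w_j\bar\Phi(X_j)=\frac1M\sum_jR(X_j)-\frac1{M(M-1)}\sum_{i\ne j}Z_j\psi_i .$$

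Each $Z_j\psi_i$ has conditional mean zero given either sample, so terms with different index sets $\{i,j\}$ are orthogonal. Also $\mathbb E\|Z_j\psi_i\|^2=\mathbb E\|Z_j\|^2\le4n$. The last term thus has second moment at most $8n/(M(M-1))=o(1/M)$. Consequently, $Y:=M\mathcal D(\tilde w)$ satisfies $\limsup\mathbb EY\le\tau$.

Moreover, $M\,\mathbb E|\tilde w-\mathbf 1/M|^2=n/(M-1)\to0$. Hence $\sum_j\tilde w_j\to1$ in probability, and the normalized vector $\hat w=\tilde w/\sum_j\tilde w_j$ has $M|\hat w|^2\to1$ in probability. Step 2, applied to $\hat w$, gives $\mathbb E(\tau-Y)_+\to0$. With the bound on $\mathbb EY$, this gives $Y\to\tau$ in $L^1$. So $M\mathcal D(\hat w)\to\tau$ in probability.

The ridged weights $w_\varepsilon$ have unit sum, so $|w_\varepsilon|^2\ge1/M$. By their minimality,

$$M\mathcal D(w_\varepsilon)\le M\mathcal D(\hat w)+\varepsilon\big(M|\hat w|^2-1\big)=\tau+o_P(1).$$

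With Step 2, this proves convergence in probability. Comparing with equal weights instead gives $\mathcal D(w_\varepsilon)\le\mathcal D(\mathbf 1/M)$. The vectors $\bar\Phi(X_j)$ are independent, centered and bounded, so $M\mathcal D(\mathbf 1/M)$ has a bounded second moment. Uniform integrability gives convergence in mean. ∎

### A.9 Proposition 2: nonnegative weights

*Level 0.* Here $m^\star$ is exactly the embedding of $\mathbb Eg(X)\,\delta_0$. Its weight lies in $[0,1]$ and tends to $e^{-\gamma/2}$, so the ballast of Lemma A.4 is nonnegative. With (5), this gives the upper bound. Theorem 1 gives the lower bound.

*The lower bound for $p\ge1$.* It suffices to consider probability quadratures with $M\,\mathrm{MMD}^2$ bounded. By (6), $Q(f_n)\to\pi_n(u_0)$ for $n=0,1$, where $u_0=\gamma/2$. With $u=|x|^2/2$, define

$$\varphi=1-e^{u_0-u}(1+u-u_0)=1-e^{u_0}\big((1-u_0)f_0+f_1\big).$$

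This function is nonnegative, and it is bounded away from zero when $u$ lies outside any given neighborhood of $u_0$. Since $Q$ has unit sum, $Q(\varphi)\to0$. Hence $|x|^2\to\gamma$ in $Q$-probability.

By (2), the off-diagonal terms in $\|(\Phi_Q)_{\ge2p+2}\|^2$ are nonnegative. Therefore

$$\|(\Phi_Q)_{\ge2p+2}\|^2\ge\sum_jw_j^2\,G_{2p+1}(|z_j|^2)\ge\frac1M\Big(\sum_jw_j\sqrt{G_{2p+1}(|z_j|^2)}\Big)^2=\frac{G_{2p+1}(\gamma)+o(1)}M .$$

By (4), $\|m_{\ge2p+2}\|^2=o(1/M)$, and the bound follows. The strict inequality in the statement holds because, for independent Poisson variables $N,N'$ of mean $\gamma/2$,

$$\Pr(N+N'\ge2p+2)>\Pr(N>p,\ N'>p).$$

*The upper bound for $p=1$.* We use the triangle-free Cayley graphs of Alon (1994). For every large $\ell$ not divisible by 3, his construction gives a set $\mathcal S\subset\mathbb F_2^{3\ell}\setminus\{0\}$ of size $2^{\ell-1}(2^{\ell-1}-1)$ with two properties. No three of its elements sum to zero, and its nontrivial character sums are $O(2^\ell)$. By Fourier inversion, four independent uniform elements of $\mathcal S$ sum to zero with probability $2^{-3\ell}(1+O(2^{-\ell}))$.

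Rotate so that $\Sigma=\operatorname{diag}(\sigma_i^2)$, and choose $r$ with $d\le2^r<2d$. Let $\ell\to\infty$ so slowly that $N:=2^{3\ell+r}=o(M)$. For $i\le d$, put $v_i=(a_i,a_i')$. Here the $a_i$ are independent and uniform in $\mathcal S$, and the $a_i'$ are drawn without replacement from $\mathbb F_2^r$, independently of the $a_i$. Define $N$ nodes by

$$z(y)_i=\sigma_i(-1)^{v_i\cdot y},\qquad y\in\mathbb F_2^{3\ell+r}.$$

Every node has squared length $\gamma_d$. The $v_i$ are nonzero and distinct, and no three sum to zero. So the uniform measure on these nodes has moments $0,\Sigma,0$ of orders $1,2,3$.

Put $b(y)=\sum_i\sigma_i^2(-1)^{v_i\cdot y}$, so that $\langle z(y),z(y')\rangle=b(y+y')$ and

$$\sum_yb(y)^4=N\sum_{i_1,\dots,i_4}\sigma_{i_1}^2\cdots\sigma_{i_4}^2\,\mathbf 1\{v_{i_1}+\dots+v_{i_4}=0\}.$$

A quadruple with a repeated index contributes only if it consists of two pairs. These contribute at most $3N(\operatorname{tr}\Sigma^2)^2=o(1)$ in total. Four distinct indices sum to zero with probability

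$$\frac{2^{-3\ell}(1+o(1))}{2^r-3}=\frac{1+o(1)}N .$$

Hence $\mathbb E\sum_yb(y)^4\le\gamma_d^4+o(1)$. Since $b(0)=\gamma_d$, we can fix the $v_i$ so that $\sum_{y\ne0}b(y)^4=o(1)$.

Take $n=\lfloor M/N\rfloor$ copies of this node set, and multiply the coordinates of each copy by an independent uniform sign vector. Let $Q$ give equal weights to the resulting $nN\sim M$ nodes. For nodes $z,z'$ in different copies, $\mathbb E\langle z,z'\rangle^4\le3(\operatorname{tr}\Sigma^2)^2=O(d^{-2})$. By (2),

$$\mathbb E\|(\Phi_Q)_{\ge4}\|^2\le\frac{G_3(\gamma_d)+\sum_{y\ne0}b(y)^4}{nN}+O(d^{-2})=\frac{G_3(\gamma)+o(1)}M .$$

Fix signs for which this bound holds. By (4), $\|m_{\ge4}\|^2=O(d^{-2})=o(1/M)$.

It remains to treat degrees $0$ to $3$. There the tensors $\int g(x)x^{\otimes i}\,\mathrm dQ$ equal $e^{-\gamma_d/2}$ times $1,0,\Sigma,0$. Taylor's formula and $\operatorname{Var}|X|^2=O(1/d)$ give $\mathbb Eg(X)=e^{-\gamma_d/2}+O(1/d)$. By part 2 of Lemma A.2, every term of degree at most 3 other than $\mathbb Eg(X)$ and $\mathbb Eg(X)\,\Sigma$ has squared norm $O(d^{-2})$. These degrees therefore contribute $O(d^{-2})=o(1/M)$, and $M\,\mathrm{MMD}^2(Q,\rho)\le G_3(\gamma)+o(1)$. ∎
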